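# The Number of Passes in Super Greedy Approximation with Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Orthogonal Super Greedy Algorithm of Liu and Temlyakov reaches the optimal $n$-term error $O(n^{-1/2})$ on the convex hull of an $M$-coherent dictionary after about $Mn$ passes through the dictionary. We determine how many passes are needed by the best algorithm that cannot store the dictionary. If the size $N$ of the dictionary is a sufficiently large fixed power of the memory, the answer is $\min\{(Mn)^{2/5},n^{1/3}\}$, up to a factor $(\ln N)^{1/5}$. If the size is unrestricted, the answer is $(Mn)^{1/2}$, up to absolute constants. The upper bounds come from two new super greedy algorithms. The lower bounds hold for all randomized algorithms, with no restriction on their computations.

## 1 Introduction

This paper is about the cost of greedy approximation in a large dictionary. The Orthogonal Greedy Algorithm reads the whole dictionary once for each term it selects. Liu and Temlyakov [10] asked how the structure of a dictionary can be used to get the same accuracy more cheaply. For an $M$-coherent dictionary their Orthogonal Super Greedy Algorithm (OSGA) selects about $1/M$ terms at a time. It needs only about $Mn$ passes to build an $n$-term approximant with error $O(n^{-1/2})$. Throughout this introduction we assume $Mn\ge1$.

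A different saving comes from convex optimization. Carmon, Jambulapati, Jin and Sidford [4] minimize a maximum of $N$ convex Lipschitz functions to accuracy $\varepsilon$ in $\varepsilon^{-2/3}$ passes, up to logarithmic factors. Karmarkar, O'Carroll and Sidford [7] obtain the same order for matrix games with matrix–vector products, matching a lower bound of Kornowski and Shamir [9] for deterministic methods of that kind. For $\varepsilon=n^{-1/2}$ this order is $n^{1/3}$. These results make no use of coherence. To our knowledge the best published orders are thus $Mn$ and $n^{1/3}$.

We show how much incoherence can save. The two known orders suggest the guess $(Mn)^{1/3}$, but this guess is false. For dictionaries of polynomial size the exponent of $Mn$ is $2/5$, and in the worst case incoherence gives no gain until $M$ drops below $n^{-1/6}$. For dictionaries of unrestricted size the exponent is $1/2$.

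The results are stated in Section 2. The upper bounds are proved in Sections 3–4 and the lower bounds in Section 5. In Section 6 we apply the lower bound method to exact recovery in compressed sensing.

## 2 Super greedy algorithms and the number of passes

Let $H$ be a real Hilbert space. A dictionary $\mathcal D=(g_1,g_2,\dots)$ is a finite or countable list of unit vectors, called atoms. Completeness will play no role. For $0<M\le1$ we call $\mathcal D$ $M$-coherent if $|\langle g_i,g_j\rangle|\le M$ for $i\ne j$. Let $A_1(\mathcal D)$ be the closed convex hull of the vectors $\pm g_j$. Given $f\in H$ and a finite set $\Lambda$ of atoms, write
$$r(\Lambda):=f-P_\Lambda f,$$
where $P_\Lambda$ is the orthogonal projection onto the span of $\Lambda$.

OSGA$(s)$ starts with $\Lambda=\emptyset$ and at each iteration adjoins the $s$ atoms with the largest $|\langle r(\Lambda),g\rangle|$. Our starting point is Theorem 2.2 of [10].

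**Theorem 2.1** (Liu and Temlyakov). *Let $\mathcal D$ be $M$-coherent, $f\in A_1(\mathcal D)$ and $s\le(2M)^{-1}$. After $m$ iterations of OSGA$(s)$ one has $\|r(\Lambda)\|^2\le40.5(sm)^{-1}$.*

An iteration of OSGA consists of one pass and one projection. We count passes, since their cost grows with the dictionary. Our algorithms may update the projection several times per pass.

An *$m$-pass algorithm with memory $S$* is given $f$, $M$ and the length of the list, and reads the list $m$ times in its given order. Between consecutive atoms it keeps only an ordered list of at most $S$ previously read atoms, with their positions, and $S$ further bits. It knows the current pass and position, may consult a random string freely, and may perform any computation. At the end it names at most $n$ positions. Its error is the distance from $f$ to the span of the named atoms.

Let $\mathcal E=\mathcal E(n,m,S,N,M)$ be the infimum of the errors that such an algorithm can guarantee with probability at least $1/2$, for every $M$-coherent dictionary of at most $N$ atoms in $\ell_2$ and every $f\in A_1(\mathcal D)$. Below, $c$, $C$ and $S_0$ are positive absolute constants. Our main result is the following.

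**Theorem 2.2.** *Let $n,m\ge1$, $0<M\le1$ and $S\ge\max(n^2,S_0)$.*

*(a) If $S^{10}\le N\le S^b$, then*
$$c\Big(\frac1n+\min\Big\{\frac{M}{m^{5/2}},\frac1{m^3}\Big\}\Big)\le\mathcal E^2\le C(b)\Big(\frac1n+\min\Big\{\frac{M\sqrt{\ln N}}{m^{5/2}},\frac1{m^3}\Big\}\Big).$$

*(b) If $S^{16m}\le N\le\infty$, then*
$$c\Big(\frac1n+\frac M{m^2}\Big)\le\mathcal E^2\le C\Big(\frac1n+\frac M{m^2}\Big).$$

Solving $\mathcal E^2=O(1/n)$ for $m$ gives the pass counts in the abstract. One can also express the result through the number $s=n/m$ of terms per pass. Theorem 2.1 gives squared error $O((sm)^{-1})$ for $s$ up to order $1/M$. The true limit is $m/M$ in case (b). In case (a) it is $\max\{m^{3/2}/M,m^2\}$, up to a factor $\sqrt{\ln N}$. We do not know whether this logarithm is necessary, and we do not determine $\mathcal E$ for all sizes between the two cases.

We now describe the algorithms. Both enlarge a set $\Lambda$ and halt as soon as $\|r(\Lambda)\|^2\le1/T$, for a prescribed $T$. While they run, the vector
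$$u(\Lambda):=r(\Lambda)/\|r(\Lambda)\|^2$$
is defined and satisfies $\|u(\Lambda)\|^2<T$. An atom $g$ is *active* for a vector $u$ if $|\langle u,g\rangle|>1/2$.

Suppose first that $\mathcal D$ has $N$ atoms. Put $\Phi x:=\sum_jx_jg_j$ and $\Gamma:=\Phi^*\Phi-I$. All entries of $\Gamma$ are at most $M$ in absolute value. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. For positive integers $s,m,S$ with $S\ge2$ set
$$T:=2^{-16}sm,\qquad B:=\frac{S}{4sm\ln S},\qquad L:=\Big\lceil\frac{\ln(eN)}{\ln B}\Big\rceil,\qquad \eta:=\frac1M\Big(\frac{\ln 2N}{m}\Big)^{1/2}.$$
The algorithm produces vectors $u_1,u_2,\dots$. Put $u_k:=0$ for $k\le0$, and $T_k:=\|u_k\|^2$. Call an index $k\ge0$ *slow* if $T_k-T_{k-L}\le8LT/m$. Call $k\ge1$ *good* if $k$ and $k-1$ are slow and $T_k-T_{k-1}\le4T/m$. We assume $N>s$, since otherwise one can select every atom.

**Predictive Orthogonal Super Greedy Algorithm (POSGA).** Start with $\Lambda=\emptyset$. For $k=1,\dots,m$ do the following.

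(1) Draw $S$ independent vectors $\xi\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$ with probabilities proportional to
$$\exp\Big(-\eta\sum_{i<k}\langle\xi,\Gamma(a_i-b_i)\rangle\Big).$$
Let $y_k$ be their mean, and put $x^k:=y_k+\Phi^*(f-\Phi y_k)$. Let $P_k$ be the set of $s$ indices with the largest $|x^k_j|$. Adjoin these atoms to $\Lambda$, and set $b_k:=s^{-1}\sum_{j\in P_k}\operatorname{sign}(x^k_j)\mathbf e_j$.

(2) Draw $S$ independent atoms with probabilities proportional to $B^{\nu_k(g)}$, where $\nu_k(g)$ is the number of $i<k$ such that $g$ is active for $u_i$. As long as some drawn atom is active for the current $u(\Lambda)$, adjoin the first such atom. Then set $u_k:=u(\Lambda)$.

(3) Let $Q_k$ be the set of $s$ indices with the largest $|\langle u_k,g_j\rangle|$, and adjoin these atoms. Define $a_k\in\mathbb R^N$ by
$$a_k(j):=\frac{128m}{s}\langle u_k,g_j\rangle$$
if $k$ is good, $j\in Q_k$ and $|\langle u_k,g_j\rangle|>m/16$. Otherwise put $a_k(j):=0$.

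The selection in step (3) is an iteration of OSGA$(s)$. Step (2) uses Clarkson's reweighting [5], with a large multiplier as in [1]. Step (1) predicts which atoms have large coefficients in $f$, and learns from the atoms that it missed. It combines the proxy vector of iterative thresholding [3] with exponentiated gradient updates [8]. The key point is that the updates involve only $\Gamma$, so the prediction error is proportional to $M$.

**Theorem 2.3.** *Let $\mathcal D$ be an $M$-coherent dictionary of $N$ atoms and $f\in A_1(\mathcal D)$. Suppose that $B\ge e$, $m\ge32L^5$ and*
$$s\le\max\Big\{\frac{m^{3/2}}{M\sqrt{\ln2N}},\ \frac{m^2}{L^3}\Big\}.\tag{2.1}$$
*Then POSGA makes at most $3m$ passes, uses memory $3S$ and selects at most $3sm$ atoms. With probability at least $1-3m/S$ it halts with*
$$\|r(\Lambda)\|^2\le2^{16}(sm)^{-1}.$$

The second algorithm is deterministic and applies to dictionaries of any size. For it we put $q:=\lceil1/M\rceil$ and $T:=m^2/(512M)$.

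**Sweeping Orthogonal Super Greedy Algorithm (SOSGA).** In a preliminary pass set $\Lambda:=\Lambda_0:=\{g:|\langle f,g\rangle|>2M\}$ and $w_0:=u_0:=u(\Lambda_0)$. For $k=1,\dots,m$ do the following.

(1) Read the list, and put each atom that is active for the current $u(\Lambda)$ into a batch. Whenever the batch has $q$ atoms, adjoin them to $\Lambda$, empty the batch and continue reading.

(2) During the same pass, flag each atom $g\notin\Lambda$ with $|\langle w_{k-1},g\rangle|>3m/4$.

(3) At the end of the pass adjoin the flagged atoms and the unfinished batch. Set $u_k:=u(\Lambda)$ and $w_k:=(u_1+\dots+u_k)+u_k$.

Thresholding versions of super greedy selection were studied in [11]. Counting the last vector twice in $w_k$ is the extrapolation used in optimistic online learning [13].

**Theorem 2.4.** *Let $\mathcal D$ be $M$-coherent and $f\in A_1(\mathcal D)$. Then SOSGA halts within $m+1$ passes, stores at most $5m^2q$ atoms, and gives*
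$$\|r(\Lambda)\|^2\le512Mm^{-2}.$$

The next theorem gives the lower bounds.

**Theorem 2.5.** *Let $S\ge S_0$, $m\le S$ and $1/S\le M\le1$. There are a fixed $f$ and a random $M$-coherent dictionary $\mathcal D$ of at most $S^{10}$ atoms, always satisfying $f\in A_1(\mathcal D)$, with the following property. Every $m$-pass algorithm with memory $S$ that names at most $S$ atoms has, with probability at least $9/10$, squared error at least*
$$c\min\{Mm^{-5/2},m^{-3}\}.$$
*If $S^{16m}$ atoms are allowed, the same holds with the bound $cMm^{-2}$.*

## 3 Rate of convergence of POSGA

The first two lemmas are used for both algorithms.

**Lemma 3.1.** *Let $\Lambda\subset\Lambda'$ and $r(\Lambda')\ne0$. Then $\langle u(\Lambda),f\rangle=1$ and $\langle u(\Lambda'),u(\Lambda)\rangle=\|u(\Lambda)\|^2$. Consequently the successive increments of $u$ along an increasing chain of sets are orthogonal, and*
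$$\|u(\Lambda')-u(\Lambda)\|^2=\|u(\Lambda')\|^2-\|u(\Lambda)\|^2.\tag{3.1}$$

*Proof.* The first identity follows from $\langle r(\Lambda),f\rangle=\|r(\Lambda)\|^2$. Since $u(\Lambda')\perp P_\Lambda f$, we have $\langle u(\Lambda'),r(\Lambda)\rangle=\langle u(\Lambda'),f\rangle=1$. Divide by $\|r(\Lambda)\|^2$. ∎

**Lemma 3.2.** *Let $\mathcal D$ be $M$-coherent, $\lambda>0$ and $2M\|v\|^2\le\lambda^2$. Then the set $X:=\{g:|\langle v,g\rangle|>\lambda\}$ satisfies*
$$\lambda|X|\le\sum_{g\in X}|\langle v,g\rangle|\le2\|v\|^2/\lambda.$$

*Proof.* Take any $j$ atoms of $X$, and let $\sigma\ge j\lambda$ be the sum of their values $|\langle v,g\rangle|$. A signed sum of these atoms has squared norm at most $j+Mj^2$. Hence
$$\sigma^2\le\|v\|^2(j+Mj^2)\le\|v\|^2\sigma/\lambda+\sigma^2/2.$$
This gives $\sigma\le2\|v\|^2/\lambda$. ∎

For the rest of this section assume the hypotheses of Theorem 2.3. Write $n:=sm$ and $f=\Phi x$ with $\|x\|_1\le1$.

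An adjoined atom is orthogonal to all later residuals. By (3.1), adjoining an active atom therefore either halts the algorithm or increases $\|u\|^2$ by more than $1/4$. So all the steps (2) together adjoin at most $4T+1\le n$ atoms, and $|\Lambda|\le3n$.

**Lemma 3.3.** *With probability at least $1-em/S$, no atom is active for more than $L$ of the vectors $u_k$.*

*Proof.* We use the sample compression argument; see [6]. Condition on everything that precedes step (2) of iteration $k$. Let $\mu_k$ be the sampling distribution and $X_1,\dots,X_S$ the sample. For $I\subset\{1,\dots,S\}$ let $\mathcal A_I$ be the set of atoms active for $u(\Lambda\cup\{X_i:i\in I\})$, taken to be empty if the residual vanishes.

Fix $I$ with $|I|=i\le n$, and note that $n\le S/2$. The probability that $\mu_k(\mathcal A_I)>2(i+1)(\ln S)/S$ while no $X_j$ with $j\notin I$ lies in $\mathcal A_I$ is at most $S^{-i-1}$. The sum of these bounds over all $I$ is at most $e/S$.

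Suppose that none of these events occurs in any iteration. If step (2) is completed after adjoining $i_k$ atoms, then the atoms active for $u_k$ have $\mu_k$-measure $\rho_k\le2(i_k+1)(\ln S)/S$. Thus
$$\sum_k\rho_k\le2(n+m)(\ln S)/S\le1/B.$$
The total weight $\sum_gB^{\nu_k(g)}$ starts at $N$, and iteration $k$ multiplies it by at most $1+B\rho_k$. It never exceeds $eN$. Hence $\nu_k(g)\le L$ for all $k$ and $g$. ∎

The proof of Theorem 2.1 in [10] begins by showing that the first iteration catches all large coefficients. With the largest allowed $s$, the missed coefficients are $O(M)$. The next lemma lowers this level, in an averaged sense, to $1/s+O(M\sqrt{(\ln 2N)/m})$. This gain produces the exponent $2/5$.

**Lemma 3.4.** *Outside an event of probability at most $mS^{-7}$, the following holds. If all $m$ iterations are completed and $\|a_k\|_1\le1$ for every $k$, then*
$$\sum_{k=1}^m\langle x,a_k\rangle\le\frac ms+7M\sqrt{m\ln2N}.\tag{3.2}$$

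*Proof.* Let $\bar y_k$ be the mean of the distribution in step (1). Given the past, each coordinate of $\Gamma y_k$ is an average of $S$ independent variables in $[-M,M]$. By Hoeffding's inequality,
$$\|\Gamma(y_k-\bar y_k)\|_\infty\le2M\sqrt{(\ln2N)/m}\tag{3.3}$$
except with probability $(2N)^{1-2S/m}\le2^{-S/m}\le S^{-7}$. The last step uses $B\ge e$. Assume that (3.3) holds for all $k$.

The atoms indexed by $P_k$ are orthogonal to $u_k$, so $a_k$ vanishes on $P_k$. By the choice of $P_k$,
$$\langle x^k,a_k\rangle\le\min_{j\in P_k}|x^k_j|\le\langle x^k,b_k\rangle.$$
Also $x-x^k=\Gamma(y_k-x)$. Put $\ell_k:=\Gamma(a_k-b_k)$, so that $\|\ell_k\|_\infty\le2M$. Using (3.3), we get
$$\langle x,a_k-b_k\rangle\le\langle x-x^k,a_k-b_k\rangle=\langle y_k-x,\ell_k\rangle\le\langle\bar y_k-x,\ell_k\rangle+4M\sqrt{\frac{\ln2N}{m}}.\tag{3.4}$$

Let $Z_k:=\sum_\xi\exp(-\eta\sum_{i<k}\langle\xi,\ell_i\rangle)$. Then $Z_1=2N$, and Hoeffding's lemma gives
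$$\ln(Z_{k+1}/Z_k)\le-\eta\langle\bar y_k,\ell_k\rangle+2\eta^2M^2.$$
Since $x$ is a convex combination of the vectors $\xi$, we have $\ln Z_{m+1}\ge-\eta\sum_k\langle x,\ell_k\rangle$. Therefore
$$\sum_{k=1}^m\langle\bar y_k-x,\ell_k\rangle\le\frac{\ln2N}{\eta}+2\eta M^2m=3M\sqrt{m\ln2N}.$$
Sum (3.4) over $k$ and use $\langle x,b_k\rangle\le1/s$. ∎

*Proof of Theorem 2.3.* In each iteration one pass draws the two independent samples, a second finds $P_k$, and a third finds $Q_k$. To draw a weighted sample in one pass, each sample slot keeps the item that minimizes an independent exponential variable divided by the weight. These variables are read from the random string.

The algorithm stores the two samples and the at most $3n$ selections in their order. It also stores at most $S+5n$ bits for signs and separators. Every vector and weight it uses is a function of these data, of $f$ and of the current atom. So memory $3S$ suffices.

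The conclusions of Lemmas 3.3 and 3.4 both hold with probability at least $1-3m/S$. Assume that they hold, and suppose that all $m$ iterations end without halting. We derive a contradiction.

We have $\sum_{k=1}^m(T_k-T_{k-L})<LT$, so fewer than $m/8$ indices fail to be slow. Fewer than $m/4$ indices have $T_k-T_{k-1}>4T/m$. Hence the set $G$ of good indices satisfies
$$|G|\ge m/2.\tag{3.5}$$
Let $k$ be slow and let $g$ be active for $u_k$. By Lemma 3.3 and (3.1), there is $i\in[k-L,k-1]$ with
$$|\langle u_i,g\rangle|\le1/2,\qquad\|u_k-u_i\|^2\le2^{-13}Ls.\tag{3.6}$$

First consider the case $s\le m^2/L^3$. By (3.6) and Lemma 3.3, every atom satisfies
$$\sum_{k\in G}|\langle u_k,g\rangle|\le|G|/2+L(2^{-13}Ls)^{1/2}\le|G|/2+m/90.$$
Since $\langle u_k,f\rangle=1$ and $f\in A_1(\mathcal D)$, this gives $|G|\le|G|/2+m/90$, contrary to (3.5).

In the remaining case of (2.1),
$$Ms\sqrt{\ln2N}\le m^{3/2}.\tag{3.7}$$
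From $L\le3\ln2N$ and $L^5\le m/32$ we get $L^6\le m\ln2N$. Therefore
$$MsL^3\le m^2.\tag{3.8}$$
Put $\theta:=m/(32L)\ge1$. We claim that
$$k\text{ slow and }|\langle u_k,g_j\rangle|>\theta\quad\Longrightarrow\quad j\in Q_k.\tag{3.9}$$
Indeed, such an atom has $|\langle u_k-u_i,g_j\rangle|>\theta/2$ for one of the $L$ indices $i$ in (3.6). By (3.8), Lemma 3.2 applies with $v=u_k-u_i$ and $\lambda=m/(64L)$. It allows at most $L^3s/m^2$ atoms for each $i$. The total is at most $L^4s/m^2\le s$, which proves (3.9).

Next we check that $\|a_k\|_1\le1$. Let $k$ be good and $|\langle u_k,g_j\rangle|>m/16$. Then $g_j$ was not selected in iteration $k-1$. Since $k-1$ is slow, (3.9) gives $|\langle u_{k-1},g_j\rangle|\le\theta\le m/32$. For $k=1$ this holds because $u_0=0$. Hence
$$|\langle u_k-u_{k-1},g_j\rangle|\ge\tfrac12|\langle u_k,g_j\rangle|>m/32.$$
We have $\|u_k-u_{k-1}\|^2\le2^{-14}s$, so by (3.8) Lemma 3.2 applies with $\lambda=m/32$. It shows that the sum of $|\langle u_k,g_j\rangle|$ over these $j$ is at most $s/(128m)$. Thus $\|a_k\|_1\le1$, and (3.2) holds.

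Now fix $j$ and consider, for $k\in G$, the numbers
$$\Big|\langle u_k,g_j\rangle-\frac{s}{128m}a_k(j)\Big|.$$
If $g_j$ is not active for $u_k$, this number is at most $1/2$. There are at most $L$ other indices $k$. By (3.9), at most one of them has $|\langle u_k,g_j\rangle|>\theta$, because $g_j$ is then selected. For that index the number is at most $m/16$, by the definition of $a_k$. For the rest it is at most $\theta$. The sum over $G$ is therefore at most $|G|/2+3m/32$.

Multiply by $|x_j|$ and sum over $j$. Since $a_k=0$ for $k\notin G$, we obtain
$$|G|=\sum_{k\in G}\langle u_k,f\rangle\le\frac{|G|}2+\frac{3m}{32}+\frac{s}{128m}\sum_{k=1}^m\langle x,a_k\rangle.$$
By (3.2) and (3.7), the last term is at most $(1+7m)/128\le m/16$. Hence $|G|\le5m/16$, contrary to (3.5). ∎

## 4 Rate of convergence of SOSGA

The following lemma is a thresholding form of the observation on the first iteration in [10].

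**Lemma 4.1.** *Let $\mathcal D$ be $M$-coherent, $f\in A_1(\mathcal D)$ and $\Lambda_0=\{g:|\langle f,g\rangle|>2M\}$. Let $h=\sum c_gg$ be a finite sum with $\sum|c_g|\le1$ and $\|f-h\|\le\varepsilon$. Then $|c_g|\le3M+\varepsilon$ for $g\notin\Lambda_0$. Moreover, $|\Lambda_0|<1/M$ and $\|r(\Lambda_0)\|^2\le4M$.*

*Proof.* For every atom, $|c_g-\langle f,g\rangle|\le M+\varepsilon$. This gives the first claim. On any finite subset of $\Lambda_0$ it gives $|c_g|>M$ once $\varepsilon$ is small, so $|\Lambda_0|<1/M$. Finally,
$$\Big\|\sum_{g\notin\Lambda_0}c_gg\Big\|^2\le\sum_{g\notin\Lambda_0}c_g^2+M\le4M+\varepsilon.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 2.4.* Suppose that all $m$ iterations end without halting, and put $U:=u_1+\dots+u_m$. For $g\notin\Lambda_0$ let $k(g)$ be the least $k\in[0,m-1]$ with $|\langle w_k,g\rangle|>3m/4$. If there is no such index, put $k(g):=m$.

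The atom $g$ is orthogonal to $u_i$ for $i>k(g)$. So $\langle U,g\rangle=0$ if $k(g)=0$, and also if $g\in\Lambda_0$. If $k=k(g)\ge1$, then
$$\langle U,g\rangle=\langle w_{k-1},g\rangle+\langle u_k-u_{k-1},g\rangle,\qquad|\langle w_{k-1},g\rangle|\le3m/4.$$
Take $h$ as in Lemma 4.1, and let $h_k$ be the part of its expansion with $g\notin\Lambda_0$ and $k(g)=k$. As in that lemma, $\sum_k\|h_k\|^2\le4M+\varepsilon$. By (3.1),
$$\langle U,h\rangle\le\frac{3m}4+\sum_{k=1}^m\langle u_k-u_{k-1},h_k\rangle\le\frac{3m}4+\sqrt{T(4M+\varepsilon)}.$$
Letting $\varepsilon\to0$ gives $m/4\le2\sqrt{MT}=2m/\sqrt{512}$, which is false. So the algorithm halts, and the error bound follows.

It remains to count atoms. A signed sum of at most $q$ atoms has norm at most $\sqrt{2q}$. For a full batch, a suitable signed sum has inner product greater than $q/2$ with the old $u$ and is orthogonal to the new one. By (3.1), adjoining the batch either halts the algorithm or increases $\|u\|^2$ by more than $q/8$. Hence fewer than $8T/q\le m^2/64$ full batches precede the halting update.

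Suppose that iteration $k+1$ begins, where $0\le k<m$. Let $X$ be the set of atoms outside $\Lambda$ at that moment with $|\langle w_k,g\rangle|>3m/4$. We claim that
$$|X|\le(m/8+1)q.\tag{4.1}$$
For $k=0$ this follows from Lemma 3.2.

For $k\ge1$ write $w_k=\sum_{i=1}^k\alpha_iu_i$, where $\alpha_i\in\{1,2\}$ and $\sum\alpha_i\le m$. Let $u_{i,g}$ be the current vector when $g$ was read in iteration $i$. An atom $g\in X$ was not active for any of these vectors. Therefore
$$z_g:=\sum_{i=1}^k\alpha_i(u_i-u_{i,g})\quad\text{satisfies}\quad|\langle z_g,g\rangle|>m/4.$$
List the increments of $u$ in iterations $1,\dots,k$, multiply each by the $\alpha_i$ of its iteration, and call the results $\delta_j$. They are orthogonal, and $\sum\|\delta_j\|^2\le4T$. Give each $\delta_j$ the position in the dictionary at which it occurred, with position $\infty$ for an update at the end of a pass. Then $z_g$ is the sum of the $\delta_j$ positioned after $g$.

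Take $Jq$ atoms of $X$, where $J\ge1$, and divide them in dictionary order into $J$ groups of $q$. Let $g^*$ be the last atom of a group. For $g$ in that group, $z_g-z_{g^*}$ is the sum of the $\delta_j$ positioned between $g$ and $g^*$. Sum $|\langle z_g,g\rangle|$ over the group and collect the terms that contain each vector. This gives
$$\frac{qm}4<\sqrt{2q}\Big(\|z_{g^*}\|+{\sum_j}'\|\delta_j\|\Big),$$
where the primed sum runs over the positions between the first and last atoms of the group.

These ranges are disjoint for different groups. They contain only increments from full batches, of which there are fewer than $m^2/64$. Summing over the groups and using the Cauchy–Schwarz inequality, we get
$$\frac{Jqm}4<\sqrt{8qT}\Big(J+\frac m8\Big)\le\frac{qm}8\Big(J+\frac m8\Big).$$
Thus $J<m/8$, which proves (4.1).

Counting $\Lambda_0$, the full batches, the flagged atoms and the unfinished batches, we find at most
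$$q+(m^2/64+1)q+m(m/8+2)q\le5m^2q$$
atoms. Besides these, the algorithm stores only $O(m^2q)$ marker bits. ∎

## 5 Lower bounds

We hide a path in the dictionary, so that an algorithm must follow the path to its end in order to approximate $f$ well. Chains of this kind underlie the oracle lower bounds in [4] and [9]. The new task is to make the chain incoherent at the least possible cost.

Let $S\ge S_0$, $m\le S$, $W:=S^7$ and $[W]:=\{1,\dots,W\}$. Let $\pi_1,\dots,\pi_{2m}$ be independent uniform permutations of $[W]$. Put $z_0:=1$ and $z_i:=\pi_i(z_{i-1})$. Call a random dictionary *admissible* if it has the following three properties.

1. It consists of two consecutive parts of fixed lengths. The first is determined by the $\pi_i$ with $i$ even, and the second by those with $i$ odd.
2. At most $S^{23m}$ pairs (position, atom) can occur.
3. Some positions carry labels from $[W]$, and the labeling does not depend on the permutations.

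The next lemma is a version for permutations of the pointer chasing bound of Nisan and Wigderson [12]; see also [17]. We include a proof.

**Lemma 5.1.** *Let $f$ be fixed and $\mathcal D$ admissible. An $m$-pass algorithm with memory $S$ that names at most $S$ positions names one with label $z_{2m}$ with probability at most $1/10$.*

*Proof.* We may fix the random string. Let $\sigma_1,\dots,\sigma_{2m}$ be the memory states at the ends of the successive parts, and put
$$F_k:=(\sigma_1,\dots,\sigma_k,z_1,\dots,z_{k-1}).$$
There are at most $S^{24mS}$ states, so $F_k$ takes at most $V$ values, where $\ln V\le64S^3\ln S$. Let $\varepsilon_k$ be the expected total variation distance between the law of $z_k$ given $F_k$ and the uniform law. Then $\varepsilon_1=0$.

We obtain $F_{k+1}$ from $F_k$ by appending $(\sigma_{k+1},z_k)$. This pair is a function of $F_k$ and of the permutations whose index has the parity of $k$. By induction, the odd and even families of permutations are independent given $F_k$. It follows that $\pi:=\pi_{k+1}$ has the same law given $F_{k+1}$ as given $F_k$.

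Let $\Delta(p,F_k)\in[0,1]$ be the total variation distance between the law of $\pi(p)$ given $F_k$ and the uniform law. Then
$$\varepsilon_{k+1}=\mathbb E\,\Delta(z_k,F_k)\le\varepsilon_k+\mathbb E\,\frac1W\sum_p\Delta(p,F_k).\tag{5.1}$$
For each value $\varphi$ of $F_k$ choose sets $A_p^\varphi\subset[W]$ with
$$\Delta(p,\varphi)=\mathbb P(\pi(p)\in A_p^\varphi\mid F_k=\varphi)-|A_p^\varphi|/W,$$
and put
$$Y_\varphi:=\frac1W\sum_p\Big(\mathbf 1\{\pi(p)\in A_p^\varphi\}-\frac{|A_p^\varphi|}W\Big).$$
The last term of (5.1) equals $\mathbb EY_{F_k}$, which is at most $\mathbb E\max_\varphi Y_\varphi$.

Each $Y_\varphi$ has mean zero and changes by at most $2/W$ under a transposition. Exposing $\pi$ one value at a time therefore gives a martingale with differences at most $2/W$. So $\mathbb Ee^{\lambda Y_\varphi}\le e^{2\lambda^2/W}$ for all $\lambda$, and
$$\mathbb E\max_\varphi Y_\varphi\le\sqrt{8(\ln V)/W}\le23S^{-2}\sqrt{\ln S}.$$
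Hence $\varepsilon_{2m}\le46S^{-1}\sqrt{\ln S}$. The output is determined by $F_{2m}$. The probability in question is thus at most $S/W+\varepsilon_{2m}\le1/10$. ∎

The following operation lowers the coherence of any dictionary.

**Lemma 5.2.** *Let $\mathcal D$ have coherence at most $\beta$, let $f\in A_1(\mathcal D)$, and let $t$ be a positive integer. One can replace each atom by $t$ atoms, depending only on that atom and its position, so that the new dictionary $\mathcal D'$ has coherence at most $\beta/t$ and $t^{-1/2}f\in A_1(\mathcal D')$. The distance from $t^{-1/2}f$ to the span of any set of new atoms is at least $t^{-1/2}$ times the distance from $f$ to the span of their parents.*

*Proof.* Add new orthonormal coordinates $e_{j,i}$, $1\le i\le t$, and put
$$g_{j,i}:=t^{-1/2}g_j+e_{j,i}-\frac1t\sum_{l=1}^te_{j,l}.$$
For fixed $j$ these vectors are orthonormal and have sum $t^{1/2}g_j$. For $j\ne j'$ we have $\langle g_{j,i},g_{j',i'}\rangle=\langle g_j,g_{j'}\rangle/t$. The last claim follows by projecting onto the original space. ∎

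Applied to a plain chain, Lemma 5.2 gives only the bound $Mm^{-3}$. We will first lower the coherence of the chain to $O(m^{-1/2})$ while losing only a constant factor in the error. For this we need the next lemma. Its part (iii) is the known quotient property of Gaussian matrices; see [15].

**Lemma 5.3.** *For $d:=\lceil640m\ln S\rceil$ there are vectors $\omega_{i,p}$ and $\vartheta_p$ in $\mathbb R^d$, where $0\le i\le2m$ and $p\in[W]$, with these properties.*

*(i) Their joint Gram matrix differs from the identity by at most $1/(2\sqrt m)$ in each entry.*

*(ii) For all $p_1,\dots,p_{2m}$ we have $\|\omega_{0,1}+\omega_{1,p_1}+\dots+\omega_{2m,p_{2m}}\|^2\le\frac32(2m+1)$.*

*(iii) The convex hull of the vectors $\pm\vartheta_p$ contains the ball of radius $1/(52\sqrt m)$ about the origin.*

*Proof.* Take independent centered Gaussian vectors with covariance $I/d$. Such a vector $\omega$ satisfies
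$$\mathbb P\big(\big|\|\omega\|^2-1\big|>\tau\big)\le2e^{-d\tau^2/8},\qquad0<\tau<1.$$
There are at most $S^9$ vectors. Apply this bound with $\tau=1/(2\sqrt m)$ to each of them and to all $(\omega\pm\omega')/\sqrt2$. By polarization, (i) fails with probability at most $2S^{18}S^{-20}$. Apply it with $\tau=1/2$ to the normalized sums in (ii). Then (ii) fails with probability at most $2S^{14m}S^{-20m}$.

Put $\kappa:=\sqrt{(\ln S)/d}\ge1/(26\sqrt m)$. For a fixed unit vector $y$ and large $S$, we have $\mathbb P(|\langle y,\vartheta_p\rangle|\ge\kappa)\ge1/S$. So $\max_p|\langle y,\vartheta_p\rangle|<\kappa$ with probability at most $\exp(-S^6)$. The unit sphere has a $\kappa/4$-net with at most $(9/\kappa)^d\le\exp(S^2)$ points.

Thus, with positive probability, (i) and (ii) hold and the maximum is at least $\kappa$ on the whole net. Since $\|\vartheta_p\|\le2$, the maximum is then at least $\kappa/2$ for every unit $y$. Separation of convex sets gives (iii). ∎

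*Proof of Theorem 2.5.* Let $v_{i,p}$, $0\le i\le2m$, $p\in[W]$, be orthonormal. Define
$$\psi_{i,p}:=v_{i-1,p}-v_{i,\pi_i(p)}\quad(1\le i\le2m),\qquad\psi_{2m+1,p}:=v_{2m,p}.$$
Then
$$\sum_{i=1}^{2m+1}\psi_{i,z_{i-1}}=v_{0,1}.\tag{5.2}$$
Since the $\pi_i$ are bijections, the vector $\zeta:=\sum_{i=0}^{2m}v_{i,z_i}$ is orthogonal to every $\psi_{i,p}$ except $\psi_{2m+1,z_{2m}}$. Also,
$$\operatorname{dist}(v_{0,1},\zeta^\perp)=(2m+1)^{-1/2}.\tag{5.3}$$

*Polynomial size.* Place the vectors of Lemma 5.3 in a space orthogonal to all the $v_{i,p}$, and set
$$h_{i,p}:=\psi_{i,p}+\omega_{i-1,p}+\omega_{i,\pi_i(p)}\quad(1\le i\le2m),\qquad h_{2m+1,p}:=\psi_{2m+1,p}+\omega_{2m,p}.$$
Let $\mathcal D_0$ consist of all the $\vartheta_p$ and $h_{i,p}$, normalized. List the $\vartheta_p$ and the $h_{i,p}$ with $i$ even first. Give $h_{2m+1,p}$ the label $p$.

If the vectors of Lemma 5.3 were exactly orthonormal, these atoms would be pairwise orthogonal. Indeed, two different $h$'s share an index $(i,p)$ only when they are consecutive links of a path. In that case the $v$ parts contribute $-1$ to their inner product and the $\omega$ parts contribute $+1$. By (i), the actual inner products before normalization are at most $2/\sqrt m$ in absolute value. The squared norms lie in $[1,6]$ for the $h$'s and in $[1/2,3/2]$ for the $\vartheta$'s. So $\mathcal D_0$ has coherence at most $4/\sqrt m$.

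By (5.2),
$$\sum_{i=1}^{2m+1}h_{i,z_{i-1}}=v_{0,1}+w,\qquad w:=2\sum_{i=0}^{2m}\omega_{i,z_i}-\omega_{0,1}.$$
By (i) and (ii), $\|w\|\le6\sqrt m$. By (iii), $w$ is a combination of the $\vartheta_p$ whose coefficients have $\ell_1$ norm at most $312m$. Since $\sqrt6(2m+1)+312m\sqrt{3/2}\le400m$, we have
$$f_0:=\frac{v_{0,1}}{400m}\in A_1(\mathcal D_0).$$
Every atom that does not carry the label $z_{2m}$ is orthogonal to $\zeta$. By (5.3), the squared distance from $f_0$ to the span of these atoms is at least $cm^{-3}$.

Apply Lemma 5.2 with $t:=\lceil4/(M\sqrt m)\rceil$, and let each new atom inherit the label of its parent. The resulting dictionary is $M$-coherent and has $t(2m+2)W\le S^{10}$ atoms. Each position has at most $W$ possible values, so the dictionary is admissible. By Lemma 5.1, with probability at least $9/10$ the squared error for $f:=t^{-1/2}f_0$ is at least $cm^{-3}/t$. Since $1/t\ge\frac18\min\{1,M\sqrt m\}$, the first bound follows.

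*Unrestricted size.* Let $\mathcal D_0$ consist of all the normalized sums $\sum_{i\text{ even}}\psi_{i,p_i}$, followed by all the normalized sums $\sum_{i\text{ odd}}\psi_{i,p_i}$. Label a sum of the second kind by $p_{2m+1}$. Each sum has norm at most $\sqrt{2m+1}$, so (5.2) gives
$$f_0:=\frac{v_{0,1}}{2\sqrt{2m+1}}\in A_1(\mathcal D_0).$$
By (5.3), the atoms without the label $z_{2m}$ leave an error of at least $1/(6m)$.

Apply Lemma 5.2 with $\beta=1$ and $t:=\lceil1/M\rceil$. The result has at most $2tW^{m+1}\le S^{16m}$ positions, each with at most $W^m$ possible values, so it is admissible. By Lemma 5.1, the squared error is at least $M/(72m^2)$ with probability at least $9/10$. ∎

**Remark 5.4.** The lower bound does not depend on the space having a huge dimension. In the first construction at most $S^{17}$ atoms can ever occur. A suitable Gaussian map into dimension $O(M^{-2}n\ln S)$ preserves squared norms up to a factor $1\pm M/8$ on the span of $f$ and any $n+1$ of them, by the argument of [2]. Start from coherence $M/2$, apply this map and renormalize. The bound for $n$-term approximants changes only by a constant. When $S$ is a large power of $n/M$, the $S$ bits then suffice to store many dense vectors to high precision.

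*Proof of Theorem 2.2.* The average of $2n$ orthonormal atoms shows that $\mathcal E^2\ge1/(4n)$. This already gives both lower bounds if $m>S$ or $M<1/S$. Otherwise combine it with Theorem 2.5.

For the upper bounds, apply Lemma 4.1 with $\max(M,1/n)$ in place of $M$. A single pass gives
$$\mathcal E^2\le4\max(M,1/n).\tag{5.4}$$

In case (a) we use Theorem 2.3 with sample size $\lfloor S/3\rfloor$ and $m':=\lfloor\min(m,n)/3\rfloor$ iterations. If $sm'\le n$, then $B\ge S^{1/4}$ and $L\le L_0:=4b+2$. If $m'<32L_0^5$, then $m$ or $n$ is bounded in terms of $b$, and (5.4) suffices. Otherwise let $s$ be the integer part of
$$\min\Big\{\frac n{3m'},\ \max\Big\{\frac{(m')^{3/2}}{M\sqrt{\ln2N}},\frac{(m')^2}{L_0^3}\Big\}\Big\}.$$
Then $s\ge1$, and the bound $2^{16}(sm')^{-1}$ has the required order.

In case (b) put $m':=\min\{m-1,\lfloor\sqrt{n/(5q)}\rfloor\}$. If $m'=0$, then $m=1$ or $Mn<10$, and (5.4) suffices. Otherwise Theorem 2.4 gives
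$$\mathcal E^2\le512M/(m')^2\le C(M/m^2+1/n).$$
This completes the proof. ∎

## 6 Orthogonal Multi Matching Pursuit

In compressed sensing OSGA$(s)$ is called Orthogonal Multi Matching Pursuit, or OMMP$(s)$. A matrix $\Phi$ satisfies RIP$(K,\delta)$ if
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$$
for all $x$ with at most $K$ nonzero entries.

Theorem 6.1 of [10] shows that, under such a condition of order $sK$, OMMP$(s)$ recovers every $K$-sparse $x$ within $K$ iterations. The condition was weakened in [14]. Xu [16] obtained $O(K/s)$ iterations for slowly decaying signals and a range of $s$. For general signals, Lemma 5.1 shows that no algorithm with limited memory improves on $K$ passes by more than a factor of two, however small $\delta$ is.

**Theorem 6.1.** *Let $0<\delta<1$, $K\ge3$, $K'\ge2K$ and $S\ge\max(K,S_0)$. There are a fixed $y$ and a random matrix $\Phi$, with $N\le S^8$ unit columns and $O(\delta^{-2}K'\ln N)$ rows, such that $\Phi$ always satisfies RIP$(K',\delta)$ and $y=\Phi x$ for a $K$-sparse $x$. Any algorithm with memory $S$ that makes fewer than $K/2$ passes over the columns finds the support of $x$ with probability at most $1/10$.*

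*Proof.* Put $m:=\lfloor(K-1)/2\rfloor$ and $\gamma:=\delta/8$. Take as columns the normalized vectors $v_{i-1,p}-\gamma v_{i,\pi_i(p)}$, $1\le i\le2m$, listing those with $i$ even first. Append the columns $v_{2m,p}$, labeled by $p$.

Each row of the Gram matrix has at most two nonzero off-diagonal entries, each at most $\gamma$ in absolute value. So its spectrum lies in $[1-2\gamma,1+2\gamma]$. Telescoping along the path with weights $1,\gamma,\dots,\gamma^{2m}$ expresses $v_{0,1}$ through $2m+1\le K$ columns, one of which has the label $z_{2m}$.

By [2] there is a fixed matrix $A$ with $O(\delta^{-2}K'\ln N)$ rows that satisfies RIP$(2K',\gamma)$. Multiply all columns by $A$, renormalize them, and put $y:=Av_{0,1}$. Each original column has at most two nonzero coordinates. Hence for nonzero $K'$-sparse $x'$ the ratio $\|\Phi x'\|^2/\|x'\|^2$ lies between
$$\frac{(1-\gamma)(1-2\gamma)}{1+\gamma}\ge1-\delta\qquad\text{and}\qquad\frac{(1+\gamma)(1+2\gamma)}{1-\gamma}\le1+\delta.$$
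The columns form an admissible dictionary, and Lemma 5.1 applies. ∎

## References

[1] Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. arXiv:1903.05617 (2019)

[2] Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. **28**, 253–263 (2008)

[3] Blumensath, T., Davies, M.E.: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. **27**, 265–274 (2009)

[4] Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778 (2021)

[5] Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)

[6] Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Mach. Learn. **21**, 269–304 (1995)

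[7] Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)

[8] Kivinen, J., Warmuth, M.: Exponentiated gradient versus gradient descent for linear predictors. Inform. and Comput. **132**, 1–63 (1997)

[9] Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In Proc. Conference on Learning Theory (2025)

[10] Liu, E., Temlyakov, V.N.: Orthogonal super greedy algorithm and applications in compressed sensing. IMI Preprint 2010:01, University of South Carolina (2010)

[11] Liu, E., Temlyakov, V.N.: Super greedy type algorithms. arXiv:1010.5423 (2010)

[12] Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993)

[13] Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In Proc. Conference on Learning Theory (2013)

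[14] Wang, J., Kwon, S., Li, P., Shim, B.: Recovery of sparse signals via generalized orthogonal matching pursuit: a new analysis. arXiv:1304.0941 (2013)

[15] Wojtaszczyk, P.: Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math. **10**, 1–13 (2010)

[16] Xu, Z.: The performance of orthogonal multi-matching pursuit under RIP. arXiv:1210.5323 (2012)

[17] Yehudayoff, A.: Pointer chasing via triangular discrimination. Combin. Probab. Comput. **29**, 485–494 (2020)
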